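# Instance-optimal identity testing for the Mallows model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rankings are needed to test whether data come from a given Mallows model or from one at total variation distance more than $\varepsilon$, when both parameters of the alternative are unknown. The bounds match up to a universal constant for every number of items $m$, every null spread parameter $\phi_0\in[0,1]$, every $\varepsilon<1/4$ and every error probability $\delta\le 1/3$. The optimal test runs in polynomial time. Busa-Fekete, Fotakis, Szörényi and Zampetakis (NeurIPS 2021) gave a test that first recovers the central ranking. Their bound leaves a $\log m$ gap and diverges as the spread parameter tends to $1$. We close the gap and remove the divergence: the worst case over $\phi_0$ is $\Theta\big((\sqrt{m\log(1/\delta)}+\log(1/\delta))/\varepsilon^2\big)$. We also obtain the optimal rate for every $\phi_0$ when the central ranking is known.

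## 1 Introduction

An identity test decides whether samples were drawn from a given distribution or from one far from it. For rankings of $m$ items and unrestricted alternatives, this can take order $\sqrt{m!}$ samples [11, 19], so structural assumptions are needed. A standard assumption is the Mallows model [16], in which a ranking $\pi$ has probability proportional to $\phi^{d_K(\pi,\sigma)}$. Here $\sigma$ is the *central ranking*, $\phi\in[0,1]$ is the *spread parameter* and $d_K$ is the Kendall distance.

Busa-Fekete, Fotakis, Szörényi and Zampetakis [3] studied identity testing within this family. For a known central ranking they obtained an upper bound $O(\varepsilon^{-2}\log(1/\delta))$ and a worst-case lower bound $\Omega(\varepsilon^{-2})$. For an unknown central ranking they first recover it, at a stated additional cost of $O((1-\phi)^{-1}\log(m/\delta))$ samples. This leaves open whether any dependence on $m$ is necessary, and what happens when the data are too noisy for recovery.

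We answer both questions. For the null spread parameter $\phi_0$, put $\gamma=1-\phi_0$ and $\ell=\ln(1/\delta)$, and define

$$
N_{\rm s}=\frac{\varepsilon+\min\{1,m\phi_0\}}{\varepsilon^2}\,\ell,
\qquad
N_{\rm c}=\frac{\ln\!\big(1+\min\{1,\gamma^2/\varepsilon^2\}\sqrt{m\ell}\,\big)}{\gamma\,\ln(1/\phi_0)} .
\tag{1}
$$

At the endpoints, $N_{\rm c}$ takes its limiting values: $0$ at $\phi_0=0$ and $\sqrt{m\ell}/\varepsilon^2$ at $\phi_0=1$. Our results are the following.

- With unknown central ranking, the sample complexity is $\Theta(N_{\rm s}+N_{\rm c})$ for every null model, and a polynomial-time test attains it (Theorem 6.1).
- With known central ranking, it is $\Theta(N_{\rm s})$ (Theorem 5.1).
- For fixed $\phi_0\in(0,1)$, an additive $\log m$ is necessary. As $\phi_0\to1$, the cost grows to order $\sqrt m/\varepsilon^2$ for constant $\delta$, and then stops growing.
- The factor $(1-\phi)^{-1}$ stated in [3] cannot hold uniformly in $\phi$ (Remark 2).

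Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Sections 5 and 6 treat known and unknown central rankings, and Section 7 concludes. The appendices contain the proofs.

## 2 Related work

For unrestricted discrete distributions, instance-optimal identity testing was developed in [19], and the optimal worst-case dependence on $\delta$ was found in [11]. The rate $\sqrt m/\varepsilon^2$ is known for product distributions on $m$ bits [6]. The form of $N_{\rm c}$ comes from sparse signal detection [1, 10, 13]. We borrow two tools from that literature: the thresholded chi-square statistic and the second-moment method for lower bounds.

The closest work on Mallows models is [3]. Learning the central ranking and the spread is studied in [7, 2]. The $\Omega(\log m)$ lower bounds there concern estimation and do not imply bounds for testing. Busa-Fekete, Fotakis and Zampetakis [4] test uniformity with pairwise statistics and show that two samples can suffice for large $m$. Such a guarantee needs the spread of the alternative to be far enough from $1$. Total variation separation also admits alternatives with $1-\phi$ of order $\varepsilon m^{-3/2}$, and we show that these require order $\sqrt m/\varepsilon^2$ samples. Other testing problems for rankings include winner tests [20], two-sample tests [18] and detection of a ranking planted in a tournament with independent edges [15].

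Comparisons within one ranking are dependent. We handle this with a Brascamp–Lieb type inequality, which we derive through the entropy duality of Carlen and Cordero-Erausquin [8]. Carlen, Lieb and Loss [9] proved an inequality of this type for uniform permutations.

## 3 Preliminaries and Notation

The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $x_+=\max\{x,0\}$.

**Mallows model.** A ranking $\pi\in S_m$ gives item $i$ the rank $\pi(i)$, and $d_K$ counts the pairs that two rankings order differently. The model is $\mathcal M_{\phi,\sigma}(\pi)\propto\phi^{d_K(\pi,\sigma)}$, with $0^0=1$. We write $\beta=\ln(1/\phi)\in[0,\infty]$ and $X_{ij}(\pi)=\operatorname{sgn}(\pi(j)-\pi(i))$.

Mallows' formula ([16]; see also [5]) states that for $0<\phi<1$ and $d=\sigma(j)-\sigma(i)\geq1$,

$$
\mathbb P(X_{ij}=1)=\frac{d+1}{1-\phi^{d+1}}-\frac{d}{1-\phi^{d}} .
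\tag{2}
$$

Hence, for all $\phi\in[0,1]$, we have $\mathbb E X_{ij}=h_\beta(\sigma(j)-\sigma(i))$ for an odd function $h_\beta:\mathbb Z\to[-1,1]$ that does not depend on $m$.

**Lemma 3.1** *The function $h_\beta$ is nondecreasing. On $d\ge1$ it is concave and satisfies $\frac14\min\{1,\beta d\}\le h_\beta(d)\le\beta d/2$.*

**A product subfamily.** Fix $2\le w\le m$. Cut $[m]$ into $\lfloor m/w\rfloor$ consecutive blocks of size $w$, followed by singleton blocks. Let $a_j$ be the place of item $j$ in its block. Let $V_j(\pi)$ count the items $i<j$ of that block with $\pi(i)>\pi(j)$, and let $W(\pi)$ record the set of ranks occupied by each block.

For $z\in\{\pm1\}^m$, obtain $\sigma_z$ from the identity by reordering each block as follows. Go through its items in increasing order. Put $j$ after all earlier items of the block if $z_j=1$, and before all of them if $z_j=-1$.

**Lemma 3.2** *The variables $W,V_1,\dots,V_m$ determine $\pi$. Under $\mathcal M_{\phi,\sigma_z}$ with $\phi>0$ they are independent, and $\mathbb P(V_j=v)\propto e^{-\beta z_jv}$ on $\{0,\dots,a_j-1\}$. The law of $W$ does not depend on $z$, and $W$ is constant if $w=m$.*

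For $w=m$ and $z=(1,\dots,1)$ this is the classical decomposition of [12]. Both lemmas are proved in Appendix A.

**Distances.** We write $\mathrm{d_{TV}}$ for total variation distance and $\mathrm{D_{KL}}$ for Kullback–Leibler divergence. Kontorovich [14, Theorem 1] proved that, for distributions on finite sets,

$$
\mathrm{d_{TV}}\Big(\bigotimes_j P_j,\bigotimes_j Q_j\Big)\ge0.17\min\Big\{1,\Big(\sum_j\mathrm{d_{TV}}(P_j,Q_j)^2\Big)^{1/2}\Big\}.
\tag{3}
$$

## 4 Testing ranking distributions

Throughout, $m\ge2$, $0<\varepsilon<1/4$ and $0<\delta\le1/3$. After relabelling the items, the null model is $P_0=\mathcal M_{\phi_0,\mathrm{id}}$. We put $\beta_0=\ln(1/\phi_0)$ and $r=\min\{1,m\phi_0\}$.

An *alternative* is a Mallows model $Q$ with $\mathrm{d_{TV}}(Q,P_0)>\varepsilon$. An *$(\varepsilon,\delta)$ test* receives $n$ independent rankings and may be randomized. It must reject with probability at most $\delta$ under $P_0$, and with probability at least $1-\delta$ under each alternative. Let $n^*$ be the least $n$ for which such a test exists. Define $n^*_{\rm known}$ in the same way, allowing only alternatives with central ranking $\mathrm{id}$. These are the non-asymptotic problems of [3].

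Our lower bounds use the standard second-moment method [13], in the following form.

**Proposition 4.1** *Let $\phi_0>0$. Let $Q,Q'$ be independent draws from a prior that gives probability at least $0.95$ to the allowed alternatives. If an $(\varepsilon,\delta)$ test with $n$ samples exists, then*

$$
\mathbb E\Big[\Big(\sum_\pi \frac{Q(\pi)Q'(\pi)}{P_0(\pi)}\Big)^n\Big]\ge e^{\ell/8}.
$$

The proof is in Appendix A.

## 5 Testing with known central ranking

**Theorem 5.1** *For every $\phi_0\in[0,1]$, $\;n^*_{\rm known}\asymp N_{\rm s}$.*

This improves the upper bound of [3, Theorem 5.2] when $m\phi_0$ and $\varepsilon$ are small, and gives a matching lower bound in all parameters. As in [3], the test uses the statistic $T(\pi)=d_K(\pi,\mathrm{id})$.

> **Algorithm 1** Test for the spread parameter
>
> 1. For $1\le t\le\binom m2$, compute $G_0(t)=P_0(T\ge t)$ and its empirical version $\hat G(t)$.
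> 2. Reject if $\max_t|\hat G(t)-G_0(t)|>\varepsilon/4$.

By Lemma 3.2, $G_0$ can be computed with $m$ convolutions. In Section 6 we will use the fact that this test tolerates a slightly wrong central ranking.

**Proposition 5.2** *With $n\ge CN_{\rm s}$ samples, Algorithm 1 accepts $P_0$ with probability at least $1-\delta$. With at least the same probability, it rejects any alternative $\mathcal M_{\phi,\sigma}$ with $\mathrm{d_{TV}}(\mathcal M_{\phi,\sigma},\mathcal M_{\phi,\mathrm{id}})\le\varepsilon/4$.*

Both statements are proved in Appendix B.

**Remark 1** *Lemma 3.2 with $w=2$ gives $\lfloor m/2\rfloor$ independent bits of mean $\phi/(1+\phi)$. Hence (3) yields $\mathrm{d_{TV}}(\mathcal M_{\phi,\sigma},\mathcal M_{\phi',\sigma})\gtrsim\min\{1,\sqrt m|\phi-\phi'|\}$ for all $\phi,\phi'$. In [3, Theorem 5.5], the linear bound is obtained for $|\phi-\phi'|\le c/m$ and $\phi,\phi'>c$.*

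## 6 Testing with unknown central ranking

**Theorem 6.1** *For every $m\ge2$, $\phi_0\in[0,1]$, $0<\varepsilon<1/4$ and $0<\delta\le1/3$,*

$$
n^*\asymp N_{\rm s}+N_{\rm c}.
$$

*The upper bound is attained by a test that uses $\mathrm{poly}(m,n)$ arithmetic operations.*

For constant $\delta$, the theorem has three regimes.

| Null model | Order of $n^*$ |
|---|---|
| $\phi_0\le1/2$ | $\dfrac{\varepsilon+\min\{1,m\phi_0\}}{\varepsilon^2}+\dfrac{\ln m}{\ln(1/\phi_0)}$ |
| $\varepsilon m^{-1/4}\le\gamma\le1/2$ | $\dfrac1{\varepsilon^2}+\dfrac1{\gamma^2}\ln\Big(1+\dfrac{\gamma^2\sqrt m}{\varepsilon^2}\Big)$ |
| $\gamma\le\varepsilon m^{-1/4}$ | $\dfrac{\sqrt m}{\varepsilon^2}$ |

Since $N_{\rm c}\le\sqrt{m\ell}/\varepsilon^2$, the worst case over $\phi_0$ has order $(\sqrt{m\ell}+\ell)/\varepsilon^2$. The uniform distribution attains it.

**Remark 2** *(Comparison with [3].) Section 6.2 of [3] states the bound $O(\max\{(1-\phi)^{-1}\log(m/\delta),\,\varepsilon^{-1}\log(1/\delta)\})$. In view of their lower bound, we read $\varepsilon^{-1}$ as $\varepsilon^{-2}$. Theorem 6.1 shows that this order is optimal when the spread is bounded away from $0$ and $1$. It cannot hold uniformly. For $\phi_0=1-m^{-1/4}$ and fixed $\varepsilon,\delta$ it would give $O(m^{1/4}\log m)$, whereas Case 2 of Appendix G proves $\Omega(\sqrt m)$ using only alternatives with $\phi=\phi_0$.*

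Call $\mathcal M_{\phi,\sigma}$ *displaced* if $\mathrm{d_{TV}}(\mathcal M_{\phi,\sigma},\mathcal M_{\phi,\mathrm{id}})>\varepsilon/4$. By Proposition 5.2, it remains to distinguish $P_0$ from displaced models. We use one of two tests, depending on $\beta_0$.

### 6.1 A test based on adjacent pairs

> **Algorithm 2** Test for the central ranking when $\beta_0>\varepsilon/2$
>
> 1. For each $j<m$, compute the fraction of samples with $\pi(j)>\pi(j+1)$.
> 2. Reject if some fraction is at least $\frac12\big(\frac12+\frac{\phi_0}{1+\phi_0}\big)$.

**Proposition 6.2** *Let $\beta_0>\varepsilon/2$ and $n\ge C(N_{\rm s}+N_{\rm c})$. Algorithm 2 accepts $P_0$ and rejects any displaced model, each with probability at least $1-\delta$.*

The proof is in Appendix C.

### 6.2 A test based on local ranks

Now let $\beta_0\le\varepsilon/2$, and put $w=\min\{m,\lfloor1/(4\beta_0)\rfloor\}\ge2$, with $w=m$ if $\beta_0=0$. The *windows* are the intervals of $w$ consecutive items that start at $1,1+\lceil w/2\rceil,1+2\lceil w/2\rceil,\dots$ and fit in $[m]$, together with the last such interval $\{m-w+1,\dots,m\}$. Each item lies in at most three windows. Any two items at distance at most $\lfloor w/2\rfloor$ share a window.

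A *cell* is a pair $\omega=(B,j)$, where $B$ is a window and $j\in B$. There are at most $3m$ cells. Define

$$
R_\omega(\pi)=\frac1w\sum_{i\in B}X_{ij}(\pi)\in[-1,1],\qquad b_\omega=\mathbb E_{P_0}R_\omega .
$$

Thus $R_\omega$ is the centred and rescaled rank of $j$ within $B$. Its null mean is given by (2).

> **Algorithm 3** Test for the central ranking when $\beta_0\le\varepsilon/2$
>
> 1. For each sample $\pi_s$ and each cell $\omega$, independently draw a sign $Y^{(s)}_\omega\in\{\pm1\}$ with mean $(R_\omega(\pi_s)-b_\omega)/4$.
> 2. Set $Z_\omega=n^{-1/2}\sum_sY^{(s)}_\omega$.
> 3. Set $t=\beta_0\sqrt n/128$ if this is at least $2$, and $t=0$ otherwise. Let $f(x)=(|x|-t)_+^2$.
> 4. Compute $\bar f=\mathbb Ef(Z)$, where $Z$ is $n^{-1/2}$ times a sum of $n$ independent fair signs.
> 5. Reject if $\sum_\omega(f(Z_\omega)-\bar f)\ge H/4$, where $H=10^{-6}n\varepsilon^2/256$.

The analysis rests on two lemmas. The first shows that a displaced model changes the mean local ranks, whatever its spread, and that the change survives thresholding.

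**Lemma 6.3** *For every $Q=\mathcal M_{\phi,\sigma}$,*

$$
\sum_\omega\big(|\mathbb E_QR_\omega-b_\omega|-\beta_0/16\big)_+^2\ \ge\ 10^{-6}\,\mathrm{d_{TV}}(\mathcal M_{\phi,\sigma},\mathcal M_{\phi,\mathrm{id}})^2 .
$$

The second lets us treat the cells as independent, at a constant cost in the exponent.

**Lemma 6.4** *For samples from any Mallows model and any real functions $F_\omega$,*

$$
\ln\mathbb E\exp\Big(\frac1{96}\sum_\omega F_\omega(Z_\omega)\Big)\le\frac1{96}\sum_\omega\ln\mathbb E\,e^{F_\omega(Z_\omega)} .
$$

**Proposition 6.5** *Let $\beta_0\le\varepsilon/2$ and $n\ge C(N_{\rm s}+N_{\rm c})$. Algorithm 3 accepts $P_0$ and rejects any displaced model, each with probability at least $1-\delta$.*

These three statements are proved in Appendices D, E and F.

The upper bound of Theorem 6.1 follows. Run Algorithm 1 and the applicable one of Algorithms 2 and 3, each with error probability $\delta/2$, and reject if either rejects. Every alternative is either displaced or covered by Proposition 5.2.

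### 6.3 Lower bound

**Proposition 6.6** *For every $\phi_0\in[0,1]$, $\;n^*\gtrsim N_{\rm c}$.*

Since $n^*\ge n^*_{\rm known}\gtrsim N_{\rm s}$, this completes Theorem 6.1. The proof, in Appendix G, draws the central ranking at random from the family $\sigma_z$, so that the second moment factorizes exactly. The block size grows as $\phi_0$ approaches $1$. Once a single block contains all items, we also decrease the spread parameter, which cancels the mean effect of the random signs.

## 7 Conclusion and Future Work

The sample complexity of identity testing within the Mallows family is the sum of a term for the spread and a term for the central ranking, both given in (1). The optimal test never estimates the central ranking. We have not optimized the constants, and our lower bounds do not cover $\varepsilon\ge1/4$. Natural next problems are two-sample testing and the question, raised in [3], of testing the Generalized Mallows model.

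## A Proofs for Sections 3 and 4

**Proof of Lemma 3.1.** The cases $\beta\in\{0,\infty\}$ are immediate. Otherwise, let $g(x)=(x\coth x)'$, so that $g(0)=0$. For $d\ge1$, (2) gives

$$
h_\beta(d)=(d+1)\coth\frac{\beta(d+1)}2-d\coth\frac{\beta d}2=\int_d^{d+1}g(\beta s/2)\,ds .
$$

We have $g'(x)=2(x\cosh x-\sinh x)/\sinh^3x$. The numerator and denominator vanish at $0$. The ratio of their derivatives is $4x/(3\sinh2x)$, which decreases from $2/3$. By the monotone form of l'Hôpital's rule, $g'$ is decreasing and $4x/(3\sinh 2x)\le g'(x)\le2/3$.

Thus $g$ is increasing and concave, with $\frac12\min\{x,\frac12\}\le g(x)\le\frac23x$. All claims follow from the integral formula. ∎

**Proof of Lemma 3.2.** The inversion counts $V_j$ of a block encode its relative order bijectively. Hence $\pi\mapsto(W,V_1,\dots,V_m)$ is a bijection onto a product set.

In $d_K(\pi,\sigma_z)$, the number of discordant pairs from different blocks depends only on $W$. Within a block, the pairs $(i,j)$ with $i<j$ and $j$ fixed contribute $V_j$ if $z_j=1$, and $a_j-1-V_j$ otherwise. So the probability factorizes as claimed. ∎

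**Proof of Proposition 4.1.** Let $L$ be the likelihood ratio of the mixture of the laws $Q^{\otimes n}$ to $P_0^{\otimes n}$. The expectation in the statement equals $\mathbb E_{P_0}L^2$. Applying Cauchy–Schwarz to the rejection probability gives $0.95(1-\delta)\le(\delta\,\mathbb E_{P_0}L^2)^{1/2}$. Since $\ell\ge\ln3$, we get $\mathbb E_{P_0}L^2\ge0.4e^\ell\ge e^{\ell/8}$. ∎

## B Proofs for Section 5

**Proof of Proposition 5.2.** If $T\ge1$, some adjacent pair is inverted. Hence $r_0:=G_0(1)\le r$ by (2).

*Under the null.* We may assume $r_0>0$. Let $K$ count the samples with $T\ge1$. By Bernstein's inequality, $|K-nr_0|\le n\varepsilon/8$ except with probability $2e^{-cn\varepsilon^2/(r+\varepsilon)}$.

Condition on such a value of $K$, so that $K\le n(r+\varepsilon)$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] says that the empirical distribution function of $K$ samples has uniform error above $x$ with probability at most $2e^{-2Kx^2}$. Applied to the samples with $T\geq1$, it gives

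$$
\max_t|n\hat G(t)-KG_0(t)/r_0|\le n\varepsilon/8
$$

except with probability $2e^{-cn\varepsilon^2/(r+\varepsilon)}$. This is trivial if $K=0$. As $G_0(t)\le r_0$, the two bounds imply acceptance.

*Under the alternative $Q$.* We have $\mathrm{d_{TV}}(\mathcal M_{\phi,\mathrm{id}},P_0)>3\varepsilon/4$. The likelihood ratio of these two models is monotone in $T$, so their distance is attained on an event $\{T\ge t\}$. Hence $a:=|Q(T\ge t)-G_0(t)|>\varepsilon/2$, and $Q(T\ge t)\le r+a$.

Acceptance requires $|\hat G(t)-Q(T\ge t)|\ge a/2$. By Bernstein's inequality, this has probability at most $2e^{-cna^2/(r+a)}\le2e^{-c'n\varepsilon^2/(r+\varepsilon)}$. ∎

**Proof of Theorem 5.1.** Proposition 5.2 gives the upper bound.

*Step 1: $n\gtrsim\ell/\varepsilon$.* The models with $\phi=0$ and $\phi=1$ are at distance at least $1/2$. By continuity, some $\mathcal M_{\phi,\mathrm{id}}$ is at distance exactly $\min\{2\varepsilon,1/4\}>\varepsilon$ from $P_0$. Coupling the samples shows that any test has $2\delta\ge(1-2\varepsilon)^n$, which gives the claim.

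It remains to prove $n\gtrsim r\ell/\varepsilon^2$ when $\varepsilon\le cr$ for a small constant $c$. In particular, $\phi_0>0$.

*Step 2: moments.* Apply Lemma 3.2 with $w=m$, so that $T=\sum_{j\ge2}V_j$ with independent terms under $P_0$. Put $\Lambda_j=\min\{j,1/\gamma\}$.

For integers $t\ge1$, $\mathbb P(V_j\ge t)$ is at most $\phi_0^t$ and vanishes for $t\ge j$. It is therefore at most $e\phi_0e^{-t/\Lambda_j}$, which gives

$$
\mathbb EV_j^k\le e\phi_0\,k!\,\Lambda_j^k\qquad(k\ge1).
$$

Also $\operatorname{Var}V_j\gtrsim\phi_0\Lambda_j^2$ for $j\geq 2$. If $\phi_0\le1/2$, this holds because $\Lambda_j\le2$ and the variance is at least $\mathbb P(V_j=0)\mathbb P(V_j=1)\ge\phi_0/4$. If $\phi_0>1/2$, it holds because each of the first $\lfloor\Lambda_j\rfloor\ge2$ values has probability at least $1/(4\Lambda_j)$.

Let $U=T-\mathbb ET$, $v=\mathbb EU^2$ and $S=\sqrt{1+v}$. The variance bound gives $v/S^2\gtrsim r$ and $\Lambda_m\lesssim S$. Expanding the exponential for each $V_j$ gives

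$$
\ln\mathbb Ee^{\lambda U}\le2e\lambda^2\phi_0\sum_{j\geq2}\Lambda_j^2\le C\lambda^2v\qquad(|\lambda|\le c_1/S).
\tag{4}
$$

At $\lambda=c_1/S$ we have $\lambda^4\mathbb EU^4/24\le\mathbb E\cosh(\lambda U)-1\lesssim\lambda^2v$. So $\mathbb EU^4\lesssim S^2v$, and Hölder's inequality gives $\mathbb E|U|\ge v^{3/2}/(\mathbb EU^4)^{1/2}\gtrsim v/S$.

*Step 3: the alternative.* Take $\phi=\phi_0e^{-\lambda}$ with $0<\lambda\le c_2/S$, for a small constant $c_2$. Its likelihood ratio is $L=e^{-\lambda U}/(1+\rho)$, where $0\le\rho\le C\lambda^2v\le1$ by (4). Therefore

$$
\mathrm{d_{TV}}(\mathcal M_{\phi,\mathrm{id}},P_0)=\mathbb E(L-1)_+\ge\frac{\lambda\mathbb E|U|/2-\rho}{1+\rho}\ge c_3\frac{\lambda v}S .
$$

Choose $\lambda=2\varepsilon S/(c_3v)$. This is admissible because $\varepsilon\le cr$ and $v/S^2\gtrsim r$, and it makes the distance at least $2\varepsilon$. By (4), $\ln\mathbb EL^2\lesssim\lambda^2v\lesssim\varepsilon^2/r$. Proposition 4.1 gives $n\gtrsim r\ell/\varepsilon^2$. ∎

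## C Proof of Proposition 6.2

Under $P_0$, each adjacent pair is inverted with probability $\phi_0/(1+\phi_0)\le1/2-\gamma/4$. A displaced model has $\sigma\ne\mathrm{id}$, so it inverts some adjacent pair with probability at least $1/2$. By Hoeffding's inequality, the error probability is at most $me^{-n\gamma^2/32}$ under $P_0$ and at most $e^{-n\gamma^2/32}$ under a displaced model.

If $\beta_0\le6$, then $\beta_0\asymp\gamma$. If $\beta_0>6$, the error under $P_0$ is also at most $m2^n\phi_0^{n/4}\le me^{-n\beta_0/8}$, since the threshold is at least $1/4$. In both cases it suffices to have

$$
n\ge C\Big(\frac\ell{\gamma^2}+\frac{\ln m}{\gamma\beta_0}\Big).
$$

The assumption $\beta_0>\varepsilon/2$ gives $\gamma\ge\varepsilon/4$, so the second term is $O(N_{\rm c})$. The first term is at most $4\ell$ if $\phi_0\le1/2$. Otherwise $r=1$ and it is at most $16\ell/\varepsilon^2$. So it is $O(N_{\rm s})$. ∎

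## D Proof of Lemma 6.3

Assume $\sigma\ne\mathrm{id}$. Let $\psi(x)=(|x|-\beta_0/16)_+^2$, which is even and convex, and let $\Psi$ be the left side of the lemma.

An *inversion* of $\sigma$ is a pair $i<j$ with $\sigma(i)>\sigma(j)$, and its *length* is $j-i$. Let $D(\sigma)$ be the total length of all inversions. Collecting the coefficient of each item gives

$$
D(\sigma)=\sum_kk\,(k-\sigma(k))=\tfrac12\sum_k(\sigma(k)-k)^2 .
$$

For finite $\beta$, Lemma 3.1 gives

$$
\mathrm{D_{KL}}(\mathcal M_{\phi,\mathrm{id}}\,\|\,\mathcal M_{\phi,\sigma})=\beta\sum_{\text{inversions }(i,j)}h_\beta(j-i)\le\beta^2D(\sigma)/2 .
$$

By Pinsker's inequality, it is enough to prove, for all $\beta\in[0,\infty]$, that

$$
\Psi\ge10^{-6}\min\{1,\beta^2D(\sigma)\}.
\tag{5}
$$

Put $u=\lfloor w/2\rfloor\ge w/3$. If $w<m$, then $\beta_0w\ge1/8$.

Fix a window and number its items $1,\dots,w$ in increasing order. Let $\varrho\in S_w$ be their relative order under $\sigma$. Let $b_k$ and $x_k$ be the means of the $k$th local rank under $P_0$ and $Q$. Since $h_\beta$ is nondecreasing, $x_k$ is nondecreasing in $\varrho(k)$. Telescoping and Lemma 3.1 give

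$$
b_{k+1}-b_k=\frac{h_{\beta_0}(k)+h_{\beta_0}(w-k)}w\ge\frac{\beta_0}4 .
\tag{6}
$$

**Case 1: $\beta<4\beta_0$.** The sequences $(x_k)$ and $(b_{\varrho(k)})$ are similarly ordered. Such a pairing minimizes a convex cost, so $\sum_k\psi(x_k-b_{\varrho(k)})\le\sum_k\psi(x_k-b_k)$. By convexity and (6),

$$
\sum_k\psi(x_k-b_k)\ge\sum_k\psi\Big(\frac{b_{\varrho(k)}-b_k}2\Big)\ge\frac{\beta_0^2}{256}\sum_k(\varrho(k)-k)^2=\frac{\beta_0^2D(\varrho)}{128}.
$$

The second inequality uses that $|\varrho(k)-k|$ is either $0$ or at least $1$. If $w=m$, this proves (5).

Otherwise, summing over the windows gives $\Psi\ge\beta_0^2D_u/128$, where $D_u$ is the total length of the inversions of length at most $u$. We claim that $D_u\ge\min\{D(\sigma),u^2/4\}$.

This is clear if no inversion is longer than $u$. If some are, let $(i,j)$ be a shortest one among them. For each $i<k<j$, one of $(i,k)$ and $(k,j)$ is an inversion, and by minimality its length is at most $u$. This gives at least $u$ distinct inversions, in which each length occurs at most twice. Their total length is at least $u^2/4$, which proves the claim.

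As $\beta_0u\ge1/24$, we obtain $\Psi\ge\frac1{128}\min\{\beta^2D(\sigma)/16,\,1/2304\}$. This implies (5).

**Case 2: $\beta\ge4\beta_0$.** Put $\bar\beta=\min\{\beta,1/w\}\ge4\beta_0$. By Lemma 3.1, $h_\beta(d)-h_{\beta_0}(d)\ge\bar\beta d/8$ for $1\le d\le w$.

Let $J$ consist of the $u$ items of the window with the largest values of $\varrho$. In $\sum_{k\in J}x_k$, the comparisons inside $J$ cancel. Rank gaps under $\sigma$ are at least those under $\varrho$, and $(b_k)$ is nondecreasing. Hence

$$
\sum_{k\in J}x_k\ge\frac1w\sum_{i\le w-u<k}h_\beta(k-i),
\qquad
\sum_{k\in J}b_k\le\sum_{k>w-u}b_k=\frac1w\sum_{i\le w-u<k}h_{\beta_0}(k-i).
$$

Since $\sum_{i\le w-u<k}(k-i)=u(w-u)w/2$, the average of $x_k-b_k$ over $J$ is at least $w\bar\beta/32$. Jensen's inequality and $\beta_0/16\le\bar\beta/64$ give $\Psi\ge u(w\bar\beta/64)^2$.

If $w<m$, then $w\bar\beta\ge1/2$, so $\Psi\ge2^{-14}$. If $w=m$, then $\Psi\ge\min\{m,\beta^2m^3\}/12288$, while $D(\sigma)\le m^3$. In both cases (5) holds. ∎

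## E Proof of Lemma 6.4

**Step 1: disjoint comparisons.** We show that under any Mallows model, for any family of disjoint pairs $e$ and any real weights $u_e$,

$$
\mathbb E\exp\Big(\sum_eu_e(X_e-\mathbb EX_e)\Big)\le\exp(25\|u\|_2^2).
\tag{7}
$$

We may assume that $\phi>0$, that the central ranking is the identity, and that each pair is written $e=(i,j)$ with $i<j$. A term with $|u_e|>2/25$ is always at most $2|u_e|\le25u_e^2$. So we may also assume that all $|u_e|\le2/25$.

We use induction on $m$, the case $m=1$ being trivial. The top-ranked item is $k$ with probability $p_k\propto\phi^{k-1}$. Given $k$, the other items follow a Mallows model with the same $\phi$ and the induced central ranking.

Let $X=\sum_eu_eX_e$ and $D_k=\mathbb E[X\mid k]-\mathbb EX$. Let $v_k=|u_e|$ if $k$ is an endpoint of $e$, and $v_k=0$ if $k$ is in no pair. By the induction hypothesis, it suffices to prove

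$$
\sum_kp_k\exp(D_k-25v_k^2)\le1 .
\tag{8}
$$

Say that $e=(i,j)$ *covers* $k$ if $i<k<j$, and put $\Delta_e=h_\beta(j-i)-h_\beta(j-i-1)\ge0$. Removing $k$ shortens each pair that covers it by one. So

$$
|D_k|\le2v_k+s_k,\qquad s_k=\sum_{e\text{ covers }k}|u_e|\Delta_e .
$$

Concavity of $h_\beta$ gives two estimates.

- If $(i,j)$ covers $k$, then $\Delta_e\le h_\beta(k-i+1)-h_\beta(k-i)$. The left endpoints $i$ are distinct, so telescoping gives $\sum_{e\text{ covers }k}\Delta_e\le1$.
- Since $p_k$ is nonincreasing, $\sum_{i<k<j}p_k\Delta_e\le p_i(j-i-1)\Delta_e\le p_i$.

By Cauchy–Schwarz and these estimates,

$$
\sum_kp_ks_k^2\le\sum_kp_k\sum_{e\text{ covers }k}u_e^2\Delta_e\le\sum_{e=(i,j)}p_iu_e^2\le\mathcal V,
\qquad\text{where }\mathcal V=\sum_kp_kv_k^2 .
$$

Let $y_k=D_k-25v_k^2$. Then $|y_k|\le4v_k+s_k\le1$. We have $\sum_kp_ky_k=-25\mathcal V$, and Minkowski's inequality gives $\sum_kp_ky_k^2\le25\mathcal V$. Now $e^y\le1+y+y^2$ for $|y|\le1$ proves (8), and hence (7).

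**Step 2: local ranks.** Fix weights $u_\omega$ on the cells. For $a=0,\dots,w-1$, pair each cell $(B,j)$ with the item that follows $j$ by $a$ cyclic steps in $B$. Then $\langle u,R\rangle$ is the average over $a$ of the corresponding weighted sums of comparisons. The sum for $a=0$ vanishes.

For $a\ne0$, the pairs form a multigraph of maximum degree at most $6$. Greedy edge colouring splits it into $11$ matchings. By (7), Hölder's inequality over the matchings and Jensen's inequality over $a$,

$$
\mathbb Ee^{\langle u,R-\mathbb ER\rangle}\le e^{275\|u\|_2^2}.
$$

Let $Y$ be the sign vector drawn from one sample. Its coordinates are independent given the sample, so Hoeffding's lemma gives

$$
\mathbb Ee^{\langle u,Y-\mathbb EY\rangle}\le e^{(1/2+275/16)\|u\|_2^2}\le e^{18\|u\|_2^2}.
\tag{9}
$$

**Step 3: entropy.** Let $P$ be the law of $Y$ and $P'$ any other law on sign vectors. Put $\Delta=\mathbb E_{P'}Y-\mathbb E_PY$. The Gibbs variational principle and (9) give $\langle u,\Delta\rangle\le\mathrm{D_{KL}}(P'\|P)+18\|u\|_2^2$. Taking $u=\Delta/36$ yields $\|\Delta\|_2^2\le72\,\mathrm{D_{KL}}(P'\|P)$.

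Since $|\mathbb E_PY_\omega|\le1/2$, each marginal satisfies $\mathrm{D_{KL}}(P'_\omega\|P_\omega)\le\chi^2(P'_\omega\|P_\omega)\le\frac43\Delta_\omega^2$. Therefore

$$
\sum_\omega\mathrm{D_{KL}}(P'_\omega\|P_\omega)\le96\,\mathrm{D_{KL}}(P'\|P).
$$

We now dualize as in [8]. Given functions $F_\omega$ on $\{\pm1\}$, take $P'\propto P\exp(\frac1{96}\sum_\omega F_\omega)$. Then

$$
\begin{aligned}
\ln\mathbb E_Pe^{\frac1{96}\sum_\omega F_\omega}
&=\frac1{96}\sum_\omega\mathbb E_{P'}F_\omega-\mathrm{D_{KL}}(P'\|P)\\
&\le\frac1{96}\sum_\omega\big(\mathbb E_{P'}F_\omega-\mathrm{D_{KL}}(P'_\omega\|P_\omega)\big)
\le\frac1{96}\sum_\omega\ln\mathbb E_Pe^{F_\omega}.
\end{aligned}
$$

For $n$ samples, apply this to $Y^{(n)}$ conditionally on the earlier sign vectors. This replaces each $F_\omega$ by $\ln\mathbb E[e^{F_\omega}\mid Y^{(1)}_\omega,\dots,Y^{(n-1)}_\omega]$, which still depends only on the signs of cell $\omega$. Repeating this $n$ times proves the lemma. ∎

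## F Proof of Proposition 6.5

**One cell.** Let $Z=Z_\omega$, $\nu=\mathbb EZ$ and $\xi=Z-\nu$. The variable $Z$ is $n^{-1/2}$ times a sum of $n\ge4$ i.i.d. signs. Hence $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$, $\mathbb E\xi^2=1-\nu^2/n$ and $\mathbb E\xi^4\le16$.

Put $\eta=16e^{-t^2/2}$. We claim that for $0\le\lambda\le1/16$,

$$
\ln\mathbb Ee^{\pm\lambda(f(Z)-\bar f)}\le\eta\lambda^2\qquad\text{if }\nu=0,
\tag{10}
$$

$$
\ln\mathbb Ee^{-\lambda(f(Z)-\bar f)}\le\eta\lambda^2-\tfrac\lambda2(|\nu|-2t)_+^2\qquad\text{for all }\nu.
\tag{11}
$$

If $\nu=0$, then $\mathbb P(f(Z)>x)\le2e^{-t^2/2}e^{-x/2}$. So $\mathbb Ef(Z)^k\le2e^{-t^2/2}2^kk!$, and expanding the exponential gives (10). For (11) there are three cases.

*(i) $t=0$.* Here $\bar f=1$ and $f(Z)=\nu^2+2\nu\xi+\xi^2$. By Cauchy–Schwarz and $e^{-x}\le1-x+x^2/2$ for $x\geq0$,

$$
\ln\mathbb Ee^{-\lambda(Z^2-1)}\le\lambda-\lambda\nu^2+4\lambda^2\nu^2-\lambda\Big(1-\frac{\nu^2}n\Big)+16\lambda^2\le16\lambda^2-\frac{\lambda\nu^2}2 .
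$$

*(ii) $t\ge2$ and $|\nu|\le2t$.* The likelihood ratio of $|Z|$ relative to the case $\nu=0$ is proportional to $\cosh(\theta|Z|)$ for some $\theta$, so it is nondecreasing. As $e^{-\lambda f(Z)}$ is nonincreasing in $|Z|$, its mean is at most its mean for $\nu=0$. Now apply (10).

*(iii) $t\ge2$ and $|\nu|>2t$.* Convexity gives $f(Z)\ge f(\nu)+f'(\nu)\xi$, and $f'(\nu)^2=4f(\nu)$. Also $\bar f\le4e^{-2}\le f(\nu)/4$. So the left side of (11) is at most $-\lambda f(\nu)(1-2\lambda-\frac14)\le-\lambda f(\nu)/2$, which suffices.

**All cells.** The means are $\nu_\omega=\sqrt n(\mathbb ER_\omega-b_\omega)/4$. They vanish under $P_0$. Under a displaced model, Lemma 6.3 and $2t\le\beta_0\sqrt n/64$ give

$$
\sum_\omega(|\nu_\omega|-2t)_+^2\ge\frac n{16}\cdot10^{-6}\cdot\frac{\varepsilon^2}{16}=H .
$$

Let $\Gamma=3m\eta$. By Lemma 6.4, (10), (11) and Markov's inequality, both error probabilities are at most

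$$
\exp\big((\Gamma\lambda^2-\lambda H/4)/96\big).
$$

For $\lambda=\min\{1/16,H/(8\Gamma)\}$, this is at most $\exp(-c\min\{H,H^2/\Gamma\})$.

Put $x=n\beta_0^2/2^{16}$. The definition of $t$ gives $e^{-t^2/4}\le e^{1-x}$. So both errors are at most $\delta$ once

$$
n\varepsilon^2\ge C_1\ell\qquad\text{and}\qquad n\varepsilon^2e^x\ge C_1\sqrt{m\ell}.
$$

In the present regime $r=1$, $\gamma\le\varepsilon$ and $\gamma\le\beta_0\le2\gamma$. The first condition follows from $n\ge CN_{\rm s}$. If $\beta_0=0$, the second follows directly from $n\ge CN_{\rm c}$.

If $\beta_0>0$, put $y=\beta_0^2\sqrt{m\ell}/\varepsilon^2$. The second condition holds if $xe^x\ge C_2y$ for a suitable $C_2\ge1$. For large $C$, the bound $n\ge CN_{\rm c}$ gives $x\ge C_2\ln(1+y)$. Then $xe^x\ge e^x-1\ge C_2y$. ∎

## G Proof of Proposition 6.6

We may assume $\phi_0>0$. Suppose that an $(\varepsilon,\delta)$ test with $n$ samples exists.

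**Case 1: $\gamma>2\varepsilon$.** Keep the spread $\phi_0$, and swap one of the $M=\lfloor m/2\rfloor$ pairs $(2i-1,2i)$, chosen uniformly. By Lemma 3.2, each such model is at distance $\gamma/(1+\phi_0)>\varepsilon$ from $P_0$. The $M$ likelihood ratios are independent under $P_0$, and each has second moment $1+\gamma^2/\phi_0$. Proposition 4.1 gives

$$
1+\frac{(1+\gamma^2/\phi_0)^n-1}M\ge1+\frac\ell8 .
$$

We have $\ln(1+\gamma^2/\phi_0)\le2\gamma\beta_0$. Indeed, the left side is at most $2\gamma^2$ if $\phi_0\ge1/2$, and at most $\beta_0$ otherwise. Hence $n\ge\ln(1+M\ell/8)/(2\gamma\beta_0)\gtrsim N_{\rm c}$.

**Setup for the remaining cases.** Now let $\gamma\le2\varepsilon$. Then $\phi_0>1/2$, $r=1$ and $\gamma\le\beta_0\le2\gamma\le4\varepsilon$. Put

$$
\kappa=\sqrt{m\ell},\qquad y=\kappa\beta_0^2/\varepsilon^2,\qquad A=2\cdot10^6 .
$$

We have $N_{\rm c}\le\kappa/\varepsilon^2$, and $N_{\rm c}\le2\beta_0^{-2}\ln(1+y)$ if $\beta_0>0$. If $m\le A\kappa$, then $\kappa\le A\ell$ and $N_{\rm c}\le AN_{\rm s}$, so Theorem 5.1 suffices. Assume from now on that $m>A\kappa$.

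We will choose a block size $2\le w\le m$, a number $p\in(0,1)$ and a parameter $\beta\ge\beta_0$, with $\beta=\beta_0$ unless $w=m$. They will satisfy

$$
\beta(w-1)\le1,\qquad mp\ge100,\qquad mp\,\beta^2w^2\ge A\varepsilon^2 .
\tag{12}
$$

The prior is $Q=\mathcal M_{e^{-\beta},\sigma_z}$, where the $z_j$ are independent and $\mathbb P(z_j=-1)=p$. By Lemma 3.2, $W$ has the same law under $Q$ and $P_0$, and $V_j$ has law $q_{a_j,\beta z_j}$ under $Q$. Here $q_{a,\theta}(v)\propto e^{-\theta v}$ on $\{0,\dots,a-1\}$.

Let $\alpha_a(\theta)=\ln\sum_{v=0}^{a-1}e^{\theta((a-1)/2-v)}$. This function is even, and its derivatives are the cumulants of $(a-1)/2-V$ for $V\sim q_{a,\theta}$. Hence

$$
0\le\alpha_a''\le a^2/4,\qquad|\alpha_a''''|\le a^4/4 .
\tag{13}
$$

If $|\theta|(a-1)\le1$, then $q_{a,\theta}\ge1/(ea)$ pointwise, so $\alpha_a''(\theta)\ge(a^2-1)/(12e)$.

*Separation.* Suppose that $z_j=-1$ and $a=a_j>w/2$. Comparing means gives

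$$
\mathrm{d_{TV}}(q_{a,-\beta},q_{a,\beta_0})\ge\frac{\alpha_a'(\beta)}{a-1}\ge\frac{\beta w}{66}.
$$

At least $m/4$ items have $a_j>w/2$. By Chernoff's bound, at least $mp/8$ of them have $z_j=-1$, with probability at least $1-e^{-mp/32}\ge0.95$. On this event, (12) shows that the total variation distances $d_j$ between the two laws of $V_j$ satisfy $\sum_jd_j^2\ge36\varepsilon^2$.

If $\sum_jd_j^2\le1$, then (3) gives $\mathrm{d_{TV}}(Q,P_0)>\varepsilon$. Otherwise, the Hellinger affinity bound gives $1-\mathrm{d_{TV}}(Q,P_0)\le\prod_j(1-d_j^2)^{1/2}\le e^{-1/2}$, with the same conclusion. So Proposition 4.1 applies.

*Second moment.* Direct calculation gives $\sum_vq_{a,\theta}(v)q_{a,\theta'}(v)/q_{a,\beta_0}(v)=e^{K_a(\theta,\theta')}$, where

$$
K_a(\theta,\theta')=\int_0^{\theta-\beta_0}\!\!\int_0^{\theta'-\beta_0}\alpha_a''(\beta_0+x+x')\,dx'\,dx .
$$

With $z'$ an independent copy of $z$, Proposition 4.1 reads

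$$
\frac\ell8\le\sum_{j=1}^m\ln\mathbb E\exp\big(nK_{a_j}(\beta z_j,\beta z_j')\big).
\tag{14}
$$

If $\beta=\beta_0$, then $K_{a_j}$ vanishes unless $z_j=z_j'=-1$. In that event it is at most $\beta_0^2w^2$, by (13). So for $\beta=\beta_0$,

$$
\ell/8\le mp^2\big(e^{n\beta_0^2w^2}-1\big).
\tag{15}
$$

**Case 2: $y\ge1$.** Take $w=2$, $\beta=\beta_0$ and $mp=A\varepsilon^2/\beta_0^2=A\kappa/y$. Then $p<1$, and (12) holds because $\beta_0\le4\varepsilon<1$. As $mp^2=A^2\ell/y^2$, inequality (15) gives

$$
4n\beta_0^2\ge\ln\Big(1+\frac{y^2}{8A^2}\Big)\gtrsim\ln(1+y).
$$

Thus $n\gtrsim N_{\rm c}$.

**Case 3: $m^{-2}\le y<1$.** Take $w=\lceil y^{-1/2}\rceil\in[2,m]$, $\beta=\beta_0$ and $mp=A\kappa$. Then $\varepsilon^2/\kappa\le\beta_0^2w^2\le4\varepsilon^2/\kappa$, so (12) holds. As $mp^2=A^2\ell$, inequality (15) gives $n\gtrsim\kappa/\varepsilon^2\ge N_{\rm c}$.

**Case 4: $y<m^{-2}$.** This case includes $\beta_0=0$. Take $w=m$ and

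$$
s^2=\frac{4A\varepsilon^2}{m^3},\qquad\beta^2=\beta_0^2+s^2,\qquad p=\frac12\Big(1-\frac{\beta_0}\beta\Big).
$$

The variable $\Delta=\beta z_j-\beta_0$ satisfies

$$
\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=s^2=4p(1-p)\beta^2,\qquad\mathbb E|\Delta|=s^2/\beta .
$$

We have $\beta^2m^2\le\varepsilon^2/\kappa+4A\varepsilon^2/m\le5\varepsilon^2/\kappa\le1$. Also $mp\beta^2m^2\ge m^3s^2/4=A\varepsilon^2$. Together these give $mp\ge A\kappa/5$, so (12) holds.

If $n\ge\kappa/(5\varepsilon^2)$, we are done. Otherwise, let $K=K_{a_j}(\beta z_j,\beta z_j')$. By (13),

$$
|nK|\le n\beta^2m^2\le1,\qquad\mathbb EK^2\le m^4s^4/16 .
$$

In the integral defining $K$, the argument of $\alpha_{a_j}''$ has absolute value at most $3\beta$. By evenness and (13), the integrand differs from $\alpha_{a_j}''(0)$ by at most $2\beta^2m^4$. The constant term contributes zero to $\mathbb EK$, because $\mathbb E\Delta=0$. Hence

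$$
|\mathbb EK|\le2\beta^2m^4(\mathbb E|\Delta|)^2=2m^4s^4 .
$$

It follows that $\ln\mathbb Ee^{nK}\le n\mathbb EK+n^2\mathbb EK^2\le3n^2m^4s^4$. Substituting in (14) gives

$$
\frac\ell8\le3n^2m^5s^4=\frac{48A^2n^2\varepsilon^4}m .
$$

Therefore $n\gtrsim\kappa/\varepsilon^2\ge N_{\rm c}$. ∎
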